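# Regularization With Look-Ahead Is Not Order-Optimal for Online Covering

Claude

*Autonomous unpublished manuscript*

***Abstract*— Regularization with Look-Ahead (RLA) was proposed by Shi, Lin and Jiao for online fractional covering with switching costs. They conjectured that its competitive ratio is within a constant factor of their lower bound. We disprove this. Consider $N$ variables, with $N$ large, look-ahead $K\ge1$ and coefficient ratio $r\ge1$. For the regularization parameter $\epsilon=1$ and $K+1\le rN^{1/60}$, the competitive ratio of RLA is $1+\Theta(\min\{1,\frac r{K+1}\}\min\{r,\ln N\})$, whereas the optimum is $1+\Theta(\min\{\frac r{K+1},\ln N\})$. Under the same conditions, we determine the order for every $\epsilon$ between $N^{-O(1)}$ and $\ln N$. When $r=K+1\ge\ln N$, the best such $\epsilon$ gives ratio $\Theta(\ln N/\ln\ln N)$, although the algorithm without regularization is 2-competitive. The loss arises because the regularizer charges prices close to zero and grants refunds close to the full switching cost. Keeping both away from these extremes gives the optimal order for all $N\ge2$, $K\ge0$ and $r\ge1$, without knowledge of $r$.**

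***Index Terms*— Competitive analysis, look-ahead, lower bounds, online covering, regularization.**

## I. Introduction

In online covering with switching costs, a controller keeps enough resources active to meet changing demands. It pays both to run a resource and to start it. Three parameters govern the difficulty: the number $N$ of resources, the number $K$ of future slots that are visible, and the largest ratio $r$ of a switching-cost coefficient to a service-cost coefficient.

Averaging Fixed Horizon Control (AFHC) [2] has competitive ratio at most $1+r/(K+1)$. The regularization method [3] ignores the future and has ratio $O(\ln N)$. Shi, Lin and Jiao [1] combined them in RLA, which adds entropic terms at both ends of each planning episode. For a constant parameter $\epsilon$, they proved the ratio $1+O(\min\{1,\frac r{K+1}\}\ln N)$. They also proved the lower bound $1+\Omega(\min\{\frac r{K+1},\ln N\})$ for all algorithms.

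These bounds can differ by a factor of order $\ln N$. For $K=0$, a sharper analysis in [1] removes the gap. For $K\ge1$, Remark 1 of [1] makes a two-part conjecture, supported by experiments: the ratio of RLA stays bounded as $N$ grows, and it matches the lower bound within a factor independent of $r$, $K$ and $N$. We prove the first part and disprove the second.

Our first contribution is a pair of hard instances for RLA (Sec. III). One exploits the start of an episode, and the other exploits its end. Our second contribution is a matching upper bound (Sec. IV). The bounds match for large $N$ when $N^{-O(1)}\le\epsilon\le\ln N$ and $2\le K+1\le rN^{1/60}$. This range contains every choice of $\epsilon$ for which the guarantee of [1] is $O(\ln N)$ uniformly in $r$. There are three consequences.

1. *RLA needs quadratically more look-ahead than AFHC.* Fix $r$, $K\ge1$ and $\epsilon$. For all large $N$, the ratio of RLA is $1+\Theta(\min\{r,\frac{r^2}{K+1}\})$. A constant ratio thus requires $K=\Omega(r^2)$, while $K=O(r)$ suffices for AFHC.
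2. *The analysis in [1] is tight for its default parameter.* In the range above, with $\epsilon=1$ and $r\ge\ln N$, it can be improved only by a constant factor.
3. *Tuning gains a factor of order $\ln\ln N$ and no more.* When $r=K+1\ge\ln N$, the best $\epsilon$ in the range gives ratio $\Theta(\ln N/\ln\ln N)$. AFHC is 2-competitive there.

Our third contribution is a repair (Sec. V). An affine change of the regularizer's derivative makes the algorithm order-optimal. If $r$ is known, the optimal order is already available by choosing between [2] and [3]. The repair needs no such knowledge, and it identifies the cause of the loss.

The closest work is [1]. We use its dual solution, which builds on [3] and [4], and adapt two of its estimates. Our first instance contains a shrinking chain of constraints, a device familiar from [1], [4] and [5]. Slicing a trajectory into levels is also standard, e.g., [6], as is the property that an entropic algorithm pays at most the optimum in service cost, e.g., [3], [7]. Lin, Goel and Wierman [8] give general conditions for ratios $1+O(1/K)$, using a different algorithm. In a similar spirit to ours, Goel et al. [9] show that Online Balanced Descent is suboptimal for strongly convex costs and then modify it. We know of no earlier lower bound specific to RLA.

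## II. Problem Formulation

### A. Covering With Switching Costs

In each slot $t=1,\dots,T$, an algorithm chooses $x(t)\in\mathbb R_+^N$ subject to finitely many constraints $\sum_{n\in S}x_n(t)\ge1$, $S\in\mathcal S(t)$. It knows the inputs through slot $t+K$. We set $x(t)=0$ outside $[1,T]$. The cost is

$$\sum_{t=1}^T\sum_{n=1}^N\Big(c_n(t)x_n(t)+w_n[x_n(t)-x_n(t-1)]^+\Big).$$

The two terms are the service cost and the switching cost. We call $w_n>0$ the *weight* of variable $n$, and require $c_n(t)\ge w_n/r$, where $r\ge1$. The offline optimum is $\mathrm{OPT}$. The competitive ratio $\mathrm{CR}$ is the supremum of $\mathrm{Cost}/\mathrm{OPT}$ over these instances. Throughout,

$$H=K+1,\qquad R=r/H,\qquad \sigma=\min\{1,R\},\qquad \rho=\max\{1,R\},$$

so $\sigma\rho=R$.

### B. RLA and Its Known Bounds

For $\epsilon>0$, let $\delta=\epsilon/N$ and $\eta=\ln(1+1/\delta)$. Define the *price function* and its integral by

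$$p(x)=\frac1\eta\ln\frac{1+\delta}{x+\delta},\qquad P(x)=\int_0^xp(h)\,dh. \tag{1}$$

RLA outputs the average of $H$ *versions*. Version $\tau\in[1,H]$ cuts $[1,T]$ into episodes that end at the slots congruent to $\tau$ modulo $H$, and at $T$. In an episode $[s,s']$ it minimizes, subject to the constraints,

$$\sum_n\Big\{\sum_{t=s}^{s'}c_n(t)x_n(t)+w_np(x_n(s-1))\,x_n(s)+\sum_{t=s+1}^{s'}w_n[x_n(t)-x_n(t-1)]^+-w_nP(x_n(s'))\Big\}. \tag{2}$$

Here $x(s-1)$ is the version's own previous decision. We call the middle two terms *purchases* and the last term the *refund*. If $s=1$, the first-slot price is 1. If $s'=T$, there is no refund. Up to an additive constant, (2) is problem (11) of [1]. Our results hold however ties are broken.

A slot $t\ge2$ that starts an episode is a *boundary*. Each $t\in[2,T]$ is a boundary of exactly one version.

We use two results of [1]. Its Theorem 1, after padding with unused variables, shows that every algorithm satisfies, with $\alpha=\lfloor\log_2N\rfloor$,

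$$\mathrm{CR}-1\ \ge\ \frac{\alpha}{2[1+(H\alpha+1)/r]}\ \ge\ \min\{R/4,\ \alpha/8\}. \tag{3}$$

Its Theorem 2 states, for $K\ge1$, that

$$\mathrm{CR}^{\rm RLA}-1\le\begin{cases}3\eta(1+\epsilon)\lceil r\rceil/H,&\lceil r\rceil<H,\\ 2\eta(1+\epsilon),&\lceil r\rceil\ge H.\end{cases} \tag{4}$$

Our bounds involve two quantities, associated with the first and last slots of an episode:

$$\Lambda_F=\frac{\eta}{\ln(e+\eta/\rho)},\qquad \Lambda_L=\frac{\eta}{\ln(1+1/\epsilon)}.$$

The function $1-p(x)=\ln(1+x/\delta)/\eta$ is concave and vanishes at 0. Moreover,

$$1-p(1/N)=1/\Lambda_L,\qquad p(x)\le\frac{\ln(1/x)}\eta\ \text{ on }(0,1],\qquad P(1)\le1/\eta. \tag{5}$$

For the matching bounds we fix a constant $A\ge1$ and assume

$$N^{-A}\le\epsilon\le\ln N,\qquad N\ge N_0(A),\qquad K\ge1,\qquad r\ge1, \tag{6}$$

where $N_0(A)$ is sufficiently large. Then $0.9\ln N\le\eta\le(A+1)\ln N+1$. Implied constants depend only on $A$.

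### C. Primal and Dual Properties of a Version

The next two lemmas hold if $p$ in (2) is any continuous, strictly decreasing function on $[0,\infty)$ that maps $[0,1]$ into $[0,1]$. They are proved in the appendices. A variable is *blocked* in a slot if it occurs in no constraint there and $c_n(t)=2w_n$.

*Lemma 1: Every version has $x_n(t)\le1$, and blocked variables are zero. If an episode ends before $T$, all optimal solutions of (2) have the same final vector. This vector is invariant under every permutation of the variables that preserves the episode's problem, and in particular under every permutation that preserves the instance.*

A *run* of $x_n$ at level $h\ge0$ is a maximal interval on which $x_n>h$. For a sequence $f$ and an interval $I$, write $f(I)=\sum_{t\in I}f(t)$.

*Lemma 2: Every version has multipliers $\beta_S(t)\ge0$ and $\theta_n(t)\in[0,w_n]$ with the following properties. Let $\hat\beta_n(t)=\sum_{S\ni n}\beta_S(t)$, $d(t)=\sum_S\beta_S(t)$ and $D=d([1,T])$.*

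*(a) $\theta_n(1)=w_n$ and $\theta_n(T+1)=0$. At a boundary, $\theta_n(t)=w_np(x_n(t-1))$. At other slots, $\theta_n(t)=w_n$ if $x_n$ rises and $\theta_n(t)=0$ if it falls.*

*(b) Only tight constraints have positive multipliers, so $d(t)=\sum_nx_n(t)\hat\beta_n(t)$. For each interval $I=[t_0,t_1]\subseteq[1,T]$,*

$$\hat\beta_n(I)\le c_n(I)+\theta_n(t_0)-\theta_n(t_1+1),\quad\text{with equality if }x_n>0\text{ on }I. \tag{7}$$

*(c) Let $x^*$ be an offline optimum, with cost $\mathrm{OPT}(I)$ in $I$. Then $d(I)\le\mathrm{OPT}(I)+\sum_nw_nx_n^*(t_0-1)$. In particular, $D\le\mathrm{OPT}$.*

*(d) Every run $I$ of $x_n$ has $\hat\beta_n(I)\ge c_n(I)$. The version's service cost is at most $D$.*

*(e) The version's cost is $D+\sum_t\sum_nG_n(t)$, where $t$ ranges over its boundaries and, with $a=x_n(t-1)$ and $b=x_n(t)$,*

$$G_n(t)=w_n(1-p(a))[b-a]^++w_np(a)[a-b]^+.$$

## III. Two Lower Bounds

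*Theorem 1: Under (6), $\ \mathrm{CR}^{\rm RLA}-1=\Omega(\sigma\min\{r,\Lambda_F\})$.*

*Theorem 2: Under (6), if $K+1\le rN^{1/60}$, then $\ \mathrm{CR}^{\rm RLA}-1=\Omega(\sigma\min\{r,\Lambda_L\})$.*

Both proofs offer RLA an expensive *decoy* that looks cheap in (2). There are two ways to do so.

(i) A variable held at a moderately small level has price near 0. It can be raised to 1 almost for free in the first slot of an episode.

(ii) Mass spread over very many variables earns almost a full refund. It can be bought almost for free near the end of an episode.

Fooling one version is easy, but that version has weight only $1/H$ in the average. We must fool many versions, each at a different time, while one cheap offline solution meets all the demands. Each version will therefore have a cheap way to cover every demand except the one next to its own boundary.

In both instances, $c_n(t)=w_n/r$ unless the variable is blocked. Unused variables bring the total to $N$.

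### A. The First Slot of an Episode

*Proof of Theorem 1:* Set

$$\gamma=\frac1{25(A+1)},\qquad L=\frac{\gamma}{2+\ln(5/\gamma)}\min\{r,\Lambda_F\}.$$

If $L<96\rho/\gamma$, then $\sigma L=O(\min\{R,\ln N\})$ and (3) suffices. So assume $L\ge96\rho/\gamma$. Note that $L\le\gamma r$ and $L\le\eta$. Define

$$W_0=\min\{K,\lfloor\gamma r\rfloor-1\},\quad B=\min\{W_0,\lfloor\gamma r/L\rfloor\},\quad m=\lfloor W_0/B\rfloor,$$

$$W=mB,\qquad q=\lceil2mL/\rho\rceil,\qquad N'=\lfloor N/2\rfloor.$$

Then

$$\gamma\sigma H/4\le W\le K,\qquad (W+1)/r\le\gamma,\qquad LB/r\le\gamma. \tag{8}$$

Either $m=1$ or $B\ge\gamma r/(2L)$. Since $W_0\le r/\rho$, both cases give $m\le2L/(\gamma\rho)$. Hence $\max\{2,m\}\le q\le(5/\gamma)(L/\rho)^2$, and so $\ln q\le(2+\ln(5/\gamma))\ln(e+\eta/\rho)$. By (1), (5) and (6),

$$Lp(1/q)\le\gamma,\qquad p(1/m)\le\gamma,\qquad p(1/N')\ge\frac1\eta\ln\frac N{3+\epsilon}\ge20\gamma. \tag{9}$$

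**The instance.** The variables are:

- $u_1,\dots,u_m$, of weight 1;
- $v_1,\dots,v_{N'}$, of weight $1/4$;
- decoys $f_{j,k}$, for $j\in[1,m]$ and $k\in[1,q]$, of weight $L/q$.

There are at most $N$ of them, because $m,q=O(\ln^2N)$.

The instance has $J=\lceil R\rceil$ *rounds*. Round $i\in[0,J-1]$ occupies slots $2Hi+1,\dots,2Hi+W+1$, and $T$ is the last slot of the last round. Outside the rounds, all $u$- and $v$-variables are blocked. In every slot of $[1,T]$ we require

$$\sum_kf_{j,k}\ge1\quad\text{for all }j. \tag{10}$$

Number the slots of a round $1,\dots,W+1$. For $j\in[1,m]$, call $[(j-1)B+1,jB]$ *block* $j$. Within each round we also require

$$u_j+\dots+u_m\ge1\quad\text{in every slot of block }j, \tag{11}$$

$$\sum_nv_n+\sum_{s<j}u_s+f_{j,k}\ge1\quad\text{for all }k,\text{ in slot }jB+1. \tag{12}$$

We call (12) *demand* $j$.

**The offline cost.** Hold $u_m=v_1=1$ during each round, and hold every decoy at $1/q$ throughout. Since $T/r\le2+\gamma$ and $mL/q\le\rho/2\le J/2$,

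$$\mathrm{OPT}\le\tfrac54(1+\gamma)J+\tfrac12(3+\gamma)J\le3J. \tag{13}$$

**The prices at a boundary.** Fix a round and a slot $\tau$ in its block $j$. Consider the version with an episode ending at this slot. That episode contains slots $1,\dots,\tau$ of the round. It meets no other round, and all $u$- and $v$-variables are zero just before it. We claim that

$$u_j(\tau)\ge\frac1m,\qquad f_{j,k}(\tau)\ge\frac1q,\qquad v_n(\tau)\le\frac1{N'},\qquad p(u_s(\tau))\ge\frac12\ \ (s<j). \tag{14}$$

The variables $u_j,\dots,u_m$ are interchangeable in this episode, and $f_{j,1},\dots,f_{j,q}$ are interchangeable in the instance. The first two bounds thus follow from Lemma 1, (10) and (11).

For the third, average an optimal solution over all permutations of the $v$-variables. This preserves optimality and the final vector. Capping the $v$-variables at $1/N'$ then preserves feasibility, and saves at least as much in purchases as it loses in refund. If $v_n(\tau)>1/N'$, it also strictly lowers the service cost, a contradiction.

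For the fourth, we may assume $u_s(\tau)>0$. Let $I=[t_0,\tau]$ be the longest interval ending at $\tau$ on which $u_s>0$. Then $\theta_{u_s}(t_0)=1$, so (7) gives

$$1-p(u_s(\tau))\le\hat\beta_{u_s}(I).$$

Applying (7) to $v_1$ shows that the multipliers of all demands in $[1,\tau]$ total at most $(1+\gamma)/4$.

It remains to bound the contribution of (11). Let $t^*$ be the last slot of $I$, if there is one, in which (11) contains $u_s$ and has a positive multiplier. That constraint is tight, so

$$\sum_{i\ge j}u_i(t^*)<1\le\sum_{i\ge j}u_i(\tau).$$

Some $u_i$ with $i\ge j$ therefore rises in a slot $t'\in[t^*+1,\tau]$, and $\theta_{u_i}(t')=1$. This variable occurs in every constraint (11) in $[1,\tau]$. By (7) on $[1,t'-1]$, the multipliers of (11) in $[1,t^*]$ total at most $\gamma$. Thus $\hat\beta_{u_s}(I)\le\gamma+(1+\gamma)/4\le1/2$, which proves (14).

**The next episode.** This episode contains demands $j,\dots,m$. Let $Z$ be the sum of their multipliers. Apply (7) to all $f_{j,k}$ on $[\tau+1,jB+1]$, and to $u_j$ on $[\tau+1,W+1]$. The former account for demand $j$, and the latter for all later demands. By (8), (9) and (14),

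$$Z\le L\big(p(1/q)+B/r\big)+p(1/m)+\gamma\le4\gamma. \tag{15}$$

Suppose that some $v_n$, or some $u_s$ with $s<j$, is positive in slot $jB+1$. Take the maximal interval within the episode that contains this slot and on which the variable is positive. By (9), (14) and Lemma 2(a), the variable has $\theta\ge5\gamma$ at the start of the interval. It has $\theta=0$ just after the end, because either the round ends at $T$, or slot $W+2$ is blocked and lies in this episode.

The equality in (7) now gives the variable a total multiplier of at least $5\gamma$. But in this episode it occurs only in demands, which contradicts (15). Hence **this version sets $f_{j,k}=1$ for all $k$ in slot $jB+1$.**

**The cost of RLA.** In a given round, let $y_j$ be the mean over $k$ of RLA's value of $f_{j,k}$ in slot $jB+1$. This mean is 1 for $B$ versions, and is at least $1/q$ for the others. So $y_j\ge1/q$ and

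$$Y:=\sum_j(y_j-1/q)\ge\frac W{2H}\ge\frac{\gamma\sigma}8.$$

Suppose first that $R\le1$, so there is one round. Modify RLA's solution by holding every decoy at $1/q$. This saves at least $LY$ in switching cost and, by (10), does not raise the service cost. Then add $Y$ to $v_1$ throughout, at cost at most $Y$. Averaging (12) over $k$ shows that the result is feasible. By (13),

$$\mathrm{CR}^{\rm RLA}-1\ge(L-1)Y/3\ge\gamma\sigma L/48.$$

Suppose next that $R>1$. Let $t$ be one of the $H$ slots preceding a round. From $t$ to the end of that round, RLA pays a switching cost of at least $LY-\sum_nw_nx_n^{\rm RLA}(t)$. The subtracted term is at most $r$ times its service cost in slot $t$. Average over $t$ and sum over the rounds, whose intervals are disjoint. RLA's total service cost is at most $\mathrm{OPT}$ by Lemma 2(c) and (d), so

$$\mathrm{Cost}^{\rm RLA}\ge J\gamma L/8-R\cdot\mathrm{OPT}.$$

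By (13), $\mathrm{CR}^{\rm RLA}-1\ge\gamma L/24-R-1\ge\gamma L/48$. □

### B. The Last Slot of an Episode

*Proof of Theorem 2:* Now set $\gamma=1/50$ and $L=\frac\gamma5\min\{r,\Lambda_L\}$. If $L<12$, then (3) suffices, so assume $L\ge12$. Let

$$m=\min\{H,\lceil2LH/(\gamma r)\rceil\},\qquad g=100m,\qquad N'=\lfloor N/4\rfloor.$$

Split $[1,H]$ into consecutive nonempty intervals $I_1,\dots,I_m$, each of length at most $\lceil H/m\rceil\le\gamma r/L$. Since $L=O(\ln^2N)$ and $H/r\le N^{1/60}$, we have $g\le N^{1/60+o(1)}$. By (5), (6) and the concavity of $1-p$,

$$p(1/g)\le\gamma,\qquad P(1)\le\gamma,\qquad L(1-p(1/N'))\le5L/\Lambda_L\le\gamma. \tag{16}$$

**The instance.** There are variables $z_{s,i}$ of weight $1/g$, for $s\in[1,m+1]$ and $i\in[1,g]$. There are also two sets $F_0,F_1$, each with $N'$ decoys of weight $L$. Let $T=2H+1$, and let $t_j$ be the first slot of $H+I_j$. For all $j\in[1,m]$ and $i\in[1,g]$, require

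$$\sum_{i'}z_{j,i'}\ge1\quad\text{and}\quad\sum_{s\le j}z_{s,i}\ge1\qquad\text{in }I_j, \tag{17}$$

$$\sum_{s\ge j}z_{s,i}\ge1\qquad\text{in }H+I_j, \tag{18}$$

$$\sum_{s>j}z_{s,i}+\sum_{n\in F_{j\bmod2}}x_n\ge1\qquad\text{in slot }t_j. \tag{19}$$

For $j\le m$, the variables $z_{j,i}$ are blocked after $H+I_j$. The set $F_a$ is blocked outside the intervals $H+I_j$ with $j\equiv a\pmod2$. Every feasible solution pays a service cost of at least $1/r$ in each slot of $[1,2H]$.

**The offline cost.** Hold all $z_{1,i}$ at 1 in $[1,H]$, and all $z_{m+1,i}$ at 1 in $[H+1,2H]$. Also hold $z_{s,1}=1$ in each $I_s$, which costs at most $2m/g=\gamma$ in total. Thus $\mathrm{OPT}\le3+2/R$.

**The decisions of one version.** Let $\tau\in I_j$. Version $\tau$ has episodes $[1,\tau]$ and $[\tau+1,\tau+H]$, and both have refunds. Symmetry in $i$ gives $z_{j,i}(\tau)\ge1/g$. The variables $z_{s,i}$ with $s>j$ are zero in the first episode: they occur in no constraint there, and their refund cannot exceed their purchases. The decoys are also zero there.

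The following is feasible in the second episode. Hold all $z_{j,i}$ at 1 throughout. Hold $z_{s,1}=1$ in $I_s$ for $j<s\le m$. Hold each decoy of $F_{j\bmod2}$ at $1/N'$ from $t_j$ onward. By (16), the objective value is at most

$$p(1/g)+H/r+\gamma+L\big(1-p(1/N')+|I_j|/r\big)\le H/r+4\gamma. \tag{20}$$

We next bound the objective value of the version's own solution from below. The function $\varphi(y)=y-P(y)$ is nonnegative, increasing and convex.

- The service cost is at least $H/r$.
- The $z_{s,i}$ with $s<j$ are blocked in the last slot and earn no refund.
- The $z_{j,i}$ together earn a refund of at most $P(1)\le\gamma$.
- Any other variable starts from zero. If its maximum level is $y$, its purchases exceed its refund by at least its weight times $\varphi(y)$.

Comparison with (20) gives

$$\frac1g\sum_{s>j}\sum_i\varphi(z_{s,i}(t_j))\le5\gamma=\frac1{10}.$$

Let $Y=\frac1g\sum_{s>j}\sum_iz_{s,i}(t_j)$. There are at most $mg$ terms, so Jensen's inequality gives $m\varphi(Y/m)\le1/10$. On the other hand,

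$$m\varphi\Big(\frac1{2m}\Big)\ge\frac14\Big(1-p\Big(\frac1{4m}\Big)\Big)\ge\frac{1-\gamma}4>\frac1{10}.$$

Hence $Y<1/2$. Averaging (19) over $i$ shows that this version holds decoys of total mass at least $1/2$ in slot $t_j$.

**The cost of RLA.** RLA holds mass at least $|I_j|/(2H)$ on $F_{j\bmod2}$ in slot $t_j$. This set is blocked in slot $t_j-1$. Summing over $j$ gives a switching cost of at least $L/2$. The service cost is at least $2/R$. Therefore

$$\mathrm{CR}^{\rm RLA}-1\ge\frac{L/2-3}{3+2/R}\ge\frac{\sigma L}{20}.\qquad\square$$

## IV. Competitive Analysis

The two effects in Sec. III account for the whole loss of RLA.

*Theorem 3: For all $N$, $K\ge0$, $r\ge1$ and $\epsilon>0$, we have $\mathrm{CR}^{\rm RLA}-1\le14\sigma r$. Under (6), we also have $\mathrm{CR}^{\rm RLA}-1=O(\sigma(\Lambda_F+\Lambda_L))$.*

*Corollary 1: Assume (6), and assume that $K+1\le rN^{1/60}$ or $\epsilon\le1/\ln N$. Then*

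$$\mathrm{CR}^{\rm RLA}=1+\Theta\big(\sigma\min\{r,\ \Lambda_F+\Lambda_L\}\big).$$

The corollary combines Theorems 1–3. If $\epsilon\le1/\ln N$, then $\Lambda_L=O(\Lambda_F)$, so Theorem 2 is not needed.

The first bound of Theorem 3 proves the first part of the conjecture of [1]. The three consequences in Sec. I follow from Corollary 1:

1. For fixed $r$, $K$ and $\epsilon$, we have $\Lambda_F\to\infty$ as $N\to\infty$.
2. For $\epsilon=1$, we have $\Lambda_F+\Lambda_L=\Theta(\ln N)$.
3. For $R=1$, we have $\Lambda_F=\Theta(\ln N/\ln\ln N)$ throughout (6), and $\epsilon=1/\ln N$ gives $\Lambda_L$ the same order.

We prove Theorem 3 in three steps. The first two hold for every price function allowed in Sec. II-C.

**Step-1 (Bounding the gap at one boundary):** By convexity of the cost and Lemma 2(c) and (e), the averaged algorithm satisfies

$$\mathrm{Cost}-\mathrm{OPT}\le\frac1H\sum_{t=2}^T\sum_nG_n(t). \tag{21}$$

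All quantities attached to $t$ refer to the version with boundary $t$. Let

$$\Delta=\min\{H,\lceil2r\rceil\},\qquad I^-=[t-\Delta,t-1],\qquad I^+=[t,t+\Delta-1].$$

Multipliers $\beta$ are zero outside $[1,T]$. Fix $t$ and $n$, and write $w=w_n$, $a=x_n(t-1)$ and $b=x_n(t)$. Define

$$a_0=\min_{s\in I^-}x_n(s),\qquad b_0=\min_{s\in I^+}x_n(s),\qquad E^\pm=\sum_{s\in I^\pm}x_n(s)\hat\beta_n(s).$$

From the definition of $G_n(t)$,

$$G_n(t)\le w(a_0+b_0)+w(1-p(a))(b-b_0)+wp(a)(a-a_0). \tag{22}$$

*Lemma 3: We have*

$$w(a-a_0)\big(1-p(a)+1/r\big)\le E^-,\qquad w(b-b_0)\big(p(a)+1/r\big)\le E^+.$$

*If $a>a_0$, then also $w(1-p(a))\le\hat\beta_n(I^-)$.*

*Proof:* For $h\in[a_0,a)$, let $[t_0,t-1]$ be the longest interval ending at $t-1$ on which $x_n>h$. Then $t_0>t-\Delta$, so $t_0$ is not a boundary and $\theta_n(t_0)=w$. By (7),

$$\hat\beta_n([t_0,t-1])\ge w(1-p(a)+1/r).$$

This gives the last claim, and integrating over $h$ gives the first.

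For $h\in[b_0,b)$, let $[t,t_1]$ be the longest interval starting at $t$ on which $x_n>h$. Then $t_1+1<t+\Delta$, so $\theta_n(t_1+1)=0$. By (7), $\hat\beta_n([t,t_1])\ge w(p(a)+1/r)$. Integrate over $h$. □

**Step-2 (Summing over the boundaries):** Define

$$\mathcal E=\frac1H\sum_{t=2}^T\sum_n(E^-+E^+)=\frac1H\sum_{t=2}^Td(I^-\cup I^+),\qquad \mathcal M=\frac1H\sum_{t=2}^T\sum_nw(a_0+b_0).$$

The bound on $\mathcal E$ below adapts the use of Lemma 4 in [1].

*Lemma 4: $\mathcal E\le7\sigma\,\mathrm{OPT}$ and $\mathcal M\le7R\,\mathrm{OPT}$.*

*Proof:* A slot lies in at most two windows $I^-\cup I^+$ of any one version, so $\mathcal E\le2\,\mathrm{OPT}$. It lies in at most $2\Delta$ windows overall. Lemma 2(c) and $w_n\le rc_n(t)$ thus give

$$H\mathcal E\le(2\Delta+r)\mathrm{OPT}\le7r\,\mathrm{OPT}.$$

Together these prove the first bound.

If $\Delta=H$, then $wa_0$ and $wb_0$ are at most $R$ times the service cost of $x_n$ in $I^-$ and $I^+$, respectively. Lemma 2(d) gives $\mathcal M\le2R\,\mathrm{OPT}$.

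Otherwise $\Delta\ge2r$. If $a_0>0$, the equality in (7) gives $\hat\beta_n(I^-)\ge2w-w=w$. So $wa_0\le E^-$, and likewise $wb_0\le E^+$. Hence $\mathcal M\le\mathcal E\le7R\,\mathrm{OPT}$. □

**Step-3 (Using the price function):**

*Proof of Theorem 3:* Lemma 3 and (22) give $G_n(t)\le w(a_0+b_0)+r(E^-+E^+)$. By (21) and Lemma 4,

$$\mathrm{CR}^{\rm RLA}-1\le7R+7\sigma r\le14\sigma r.$$

Now assume (6). If $\rho>\eta/4$, then $r>H$, $\sigma=1$ and $\Lambda_F\ge\eta/2$. Since $\Lambda_L\ge\epsilon\eta$, the claim follows from (4). So assume $\rho\le\eta/4$, and put $\xi=\sqrt{\rho/\eta}\le1/2$.

Consider the last term of (22), with $a>a_0$. If $a\ge1/N$, then $1-p(a)\ge1/\Lambda_L$. If $a<1/N$, concavity gives $a\le\Lambda_L(1-p(a))/N$. In both cases, Lemma 3 yields

$$w(a-a_0)\le\Lambda_L\big(E^-+\hat\beta_n(I^-)/N\big).$$

Note that $\sum_n\hat\beta_n(I^-)/N\le d(I^-)$.

Consider next the middle term of (22). If $a\le\xi$, it is at most $E^+/p(\xi)$ by Lemma 3. If $a>\xi$, then $b-b_0\le1<a/\xi$, so it is at most

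$$w(1-p(a))a/\xi\le(E^-+wa_0)/\xi.$$

Substituting into (21) and applying Lemma 4 gives

$$\mathrm{CR}^{\rm RLA}-1\le7\sigma\Big(\frac{3\rho}\xi+\frac1{p(\xi)}+2\Lambda_L\Big).$$

Here $\Lambda_F=\eta/\ln(e+\xi^{-2})$, so $\rho/\xi=\eta\xi=O(\Lambda_F)$. Under (6), we have $\delta\le\xi/2$. Hence $p(\xi)\ge\frac1\eta\ln\frac2{3\xi}=\Omega(1/\Lambda_F)$, which completes the proof. □

## V. Tightening the Competitive Ratio by Changing the Prices

The decoys in Sec. III need prices near 0 or near 1. We can exclude both. Take $p$ from (1) with $\epsilon=1$, and run the same algorithm with the price function

$$\tilde p=(1+p)/3,$$

which maps $[0,1]$ onto $[1/3,2/3]$. The refund uses the integral of $\tilde p$, and the price in slot 1 remains 1. We call this algorithm *centered RLA*. It does not use $r$.

*Theorem 4: For all $N\ge2$, $K\ge0$ and $r\ge1$, centered RLA satisfies*

$$\mathrm{CR}\le1+\min\Big\{\frac{21r}{K+1},\ 2+6\ln(N+1)\Big\}.$$

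By (3), its excess over 1 is within an absolute constant factor of the best possible.

*Proof:* The numbers $\tilde p(a)$ and $1-\tilde p(a)$ are within a factor 2 of each other. So Lemma 3 and (22) give $G_n(t)\le w(a_0+b_0)+2(E^-+E^+)$. By (21) and Lemma 4, $\mathrm{CR}-1\le7R+14\sigma\le21R$.

For the second bound, fix a version. Summing over the runs $I$ of $x_n$ at level $h$, we have

$$\mathrm{Cost}=\sum_n\int_0^1\sum_I\big(c_n(I)+w_n\big)\,dh,\qquad D=\sum_n\int_0^1\sum_I\hat\beta_n(I)\,dh.$$

A run that does not start at a boundary has $\hat\beta_n(I)\ge c_n(I)+w_n/3$ by (7). Every other run has $\hat\beta_n(I)\ge c_n(I)$. Hence $\mathrm{Cost}\le3D+U$, where $U$ is the switching cost paid at boundaries.

We bound $U$ as in [3] and [1, Lemma 3]. Suppose that $x_n$ rises from $a$ to $b$ at a boundary $t$. Let $I=[t,t_1]$ be the longest initial part of the episode on which $x_n\ge b$. By Lemma 2(a), $\theta_n(t_1+1)\le w_n\tilde p(b)$. So (7) gives

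$$\hat\beta_n(I)\ge\frac{w_n}{3\eta}\ln\frac{b+\delta}{a+\delta}\ge\frac{w_n(b-a)}{3\eta(b+\delta)}.$$

Thus $w_n(b-a)\le3\eta\sum_{s\in I}(x_n(s)+\delta)\hat\beta_n(s)$. Summing over variables and episodes, with $\delta=1/N$, gives $U\le6\eta D$. Each version therefore costs at most $(3+6\ln(N+1))\mathrm{OPT}$, and so does their average. □

## VI. Conclusion and Future Work

The gap between the bounds of [1] reflects a real loss of RLA. At $r=K+1\ge\ln N$, tuning $\epsilon$ within (6) reduces this loss only from order $\ln N$ to order $\ln N/\ln\ln N$. Centering the prices reduces it to a constant.

Three questions remain. First, when $K+1>rN^{1/60}$ and $\epsilon>1/\ln N$, Theorems 1 and 3 still hold, but we have not shown that the term $\Lambda_L$ is necessary. Second, we have not determined the ratio for $\epsilon$ outside (6). Third, our lower bounds are asymptotic and their constants are not optimized, so the size of the loss at practical values of $N$ is open.

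## Appendix A: Proof of Lemma 1

Assume inductively that the levels before an episode are at most 1. Every purchase then has unit price at least $w_np(1)$, while mass above level 1 earns a unit refund of at most $w_np(1)$. Capping a variable at 1 therefore does not increase its purchases minus its refund. It preserves feasibility, and it strictly lowers the service cost if it changes anything. Hence $x_n(t)\le1$.

Suppose a blocked variable has level $y>0$. Setting it to zero in that slot saves $2w_ny$. It adds at most $w_ny$, through either a purchase in the next slot or a lost refund. This contradicts optimality.

Since $p$ is strictly decreasing, the last term of (2) is strictly convex in the final vector. The other terms are convex. So the final vector is unique, and is invariant under the symmetries of the episode's problem. By induction over the episodes, these include the symmetries of the instance. □

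## Appendix B: Proof of Lemma 2

Parts (a)–(c) and (e) restate the dual construction of [1] for a general price function.

In (2), replace each positive part by a variable $y_n(t)\ge0$ with $y_n(t)\ge x_n(t)-x_n(t-1)$. The objective is then convex and differentiable, and the constraints are linear, so KKT multipliers exist. Let $\beta$ be those of the covering constraints and $\theta$ those of the new difference constraints. Define $\theta$ at $1$, at $T+1$ and at the boundaries as in (a).

The optimality condition for $y$ and complementary slackness give the rest of (a), the bounds on $\theta$, and the first statement of (b). The optimality condition for $x$ is

$$\hat\beta_n(t)\le c_n(t)+\theta_n(t)-\theta_n(t+1),\quad\text{with equality if }x_n(t)>0. \tag{23}$$

Summing (23) proves (7).

For (c), feasibility of $x^*$ gives $d(t)\le\sum_nx_n^*(t)\hat\beta_n(t)$. Apply (23), sum by parts over $I$, and use $0\le\theta_n\le w_n$.

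For (d), let $[t_0,t_1]$ be a run at level $h<1$. Part (a) gives

$$\theta_n(t_0)\ge w_np(h)\ge\theta_n(t_1+1).$$

The equality in (7) proves the first claim. Summing over runs and variables and integrating over $h$ proves the second.

For (e), multiply (23) by $x_n(t)$ and sum by parts to obtain

$$D=\sum_{t,n}\Big(c_n(t)x_n(t)+\theta_n(t)\big(x_n(t)-x_n(t-1)\big)\Big).$$

Away from the boundaries, the second summand equals the switching cost by (a). At a boundary, it is smaller than the switching cost by exactly $G_n(t)$. □

## References

[1] M. Shi, X. Lin, and L. Jiao, "Combining regularization with look-ahead for competitive online convex optimization," *IEEE/ACM Trans. Netw.*, 2024, doi: 10.1109/TNET.2024.3350990.

[2] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. IGCC*, 2012, pp. 1–10.

[3] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *Proc. ACM-SIAM SODA*, 2014, pp. 436–444.

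[4] N. Buchbinder and J. Naor, "The design of competitive online algorithms via a primal-dual approach," *Found. Trends Theor. Comput. Sci.*, vol. 3, nos. 2–3, pp. 93–263, 2009.

[5] A. Borodin, N. Linial, and M. E. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, no. 4, pp. 745–763, 1992.

[6] L. Lu, J. Tu, C.-K. Chau, M. Chen, and X. Lin, "Online energy generation scheduling for microgrids with intermittent energy sources and co-generation," in *Proc. ACM SIGMETRICS*, 2013, pp. 53–66.

[7] C. Coester and J. R. Lee, "Pure entropic regularization for metrical task systems," *Theory Comput.*, vol. 18, no. 23, pp. 1–24, 2022.

[8] Y. Lin, G. Goel, and A. Wierman, "Online optimization with predictions and non-convex losses," 2019, *arXiv:1911.03827*.

[9] G. Goel, Y. Lin, H. Sun, and A. Wierman, "Beyond online balanced descent: An optimal algorithm for smoothed online optimization," 2019, *arXiv:1905.12776*.
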